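# Latent variable graphical model selection from heavy-tailed and contaminated data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Ren and Zhou (2012) gave a short and instructive analysis of the latent variable graphical model of Chandrasekaran, Parrilo and Willsky (2012). They asked how weak the edges and the latent effects can be and still be recovered. This note strengthens their sign consistency theorem to one with a sharp threshold, for data that have only four moments and may be contaminated. It also identifies an obstacle to rank recovery that is absent from clean data.

Let $X\in\mathbb R^p$, $p\ge2$, be the observed part of a longer random vector, with law $P$ and covariance matrix $\Sigma$. The Schur complement formula gives
$$\Omega=(\omega_{ij})=\Sigma^{-1}=S^*-L^*,\qquad L^*\succeq0 .$$
The zeros of $S^*$ mark the pairs whose partial correlation, given all other observed and latent variables, vanishes. The rank of $L^*$ is at most the number of latent variables. In place of normality we assume, for known constants $M\ge2$ and $\kappa\ge1$,
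$$\mathbb EX=0,\qquad M^{-1}I\preceq\Sigma\preceq MI,\qquad \mathbb E(u^\top X)^4\le\kappa\|u\|^4\ \text{ for all }u. \tag{1}$$
We observe $n$ independent draws from a law $Q$ whose total variation distance from $P$ satisfies
$$\mathrm{TV}(P,Q)\le\varepsilon, \tag{2}$$
with $\varepsilon\ge0$ known. This includes Huber contamination. The Gaussian model of Ren and Zhou has $\kappa=3M^2$ and $\varepsilon=0$. Put
$$K=10\log p+n\varepsilon,\qquad \lambda=\sqrt{K/n}\asymp\sqrt{(\log p)/n}+\sqrt\varepsilon .$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{1\to1}$ for the largest absolute row sum. Let $s_0$ bound the number of nonzero entries in each row of $S^*$, and let $r_0\ge1$ bound the rank of $L^*$. Let $\ell$ bound $\|L^*\|_\infty$, and let $M_p$ bound $\|S^*\|_{1\to1}$ and $\|L^*\|_{1\to1}$. The smallest nonzero absolute entry of $S^*$ is $\theta$. The smallest nonzero eigenvalue of $L^*$ is $\sigma$, with $\sigma=\infty$ if $L^*=0$. Some results use
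$$\|L^*\|\le M, \tag{3}$$
which holds if the joint concentration matrix has norm at most $M$. Some also use incoherence: for a constant $c_0\ge1$, the projector $\Phi$ onto the range of $L^*$ satisfies
$$\max_i\Phi_{ii}\le\beta:=c_0r_0/p. \tag{4}$$
This follows from the eigenvector condition of Ren and Zhou.

The closest earlier guarantees are the following.

1. Ren and Zhou (2012, Theorem 1) recover the signs of $S^*$ from Gaussian data when $\ell\lesssim M_p^2\sqrt{(\log p)/n}\lesssim\theta$. Their Theorem 2 also recovers the rank when $n\gtrsim p$, $\sigma\gtrsim\sqrt{p/n}$ and $M_p^2s_0\le\sqrt{p/\log p}$.
2. Ren, Sun, Zhang and Zhou (2015) obtain the entrywise error $\sqrt{(\log p)/n}+s(\log p)/n$ for Gaussian data, where $s$ is a capped-$\ell_1$ row sparsity, and apply their method to latent variable models. This gives the optimal order of $\theta$ when $s\lesssim\sqrt{n/\log p}$.
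3. Without latent variables, Cai, Liu and Zhou (2016) need $\theta\gtrsim M_p\sqrt{(\log p)/n}$. Avella-Medina et al. (2018) adapt that method to heavy tails.
4. Peng and Shen (2026) treat contaminated Gaussian latent variable models under irrepresentability. Their exact recovery guarantee needs $n$ quadratic in $p$, and their worst-case contamination bias is of order $\varepsilon\operatorname{tr}\Sigma$.

Theorem 1 below estimates an arbitrary, possibly dense, $\Omega$. Apart from $\lambda$, its entrywise error involves only the entries of size $O(\lambda)$. Theorem 2 deduces, under (3), sign consistency whenever
$$\theta\gtrsim\sqrt{(\log p)/n}+\sqrt\varepsilon+\ell .$$
This takes $O(np^2\log p)$ operations and needs no condition on $M_p$, $s_0$ or $r_0$. Each of the three terms is necessary. For incoherent $L^*$ of bounded rank, the term $\ell$ can be removed for degrees up to a constant multiple of $p$. Theorem 3 shows that, for bounded rank and $s_0\le\sqrt p$, the sharp condition for rank consistency is
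$$\sigma\gtrsim\sqrt{p/n}+\sqrt{s_0\varepsilon}.$$

Refitting by least squares is a poor fit for this setting. Without normality, regression residuals are only uncorrelated with the regressors, and least squares on $d$ variables has a bias of order $d/n$ [Chang, Kuchibhotla and Rinaldo (2023)]. Coordinatewise robust averages leave biases that can add up over a neighborhood. We instead build a robust iteration that stays close to a linear, almost unbiased recursion on the set of large entries.

Its ingredients are known. Iterative hard thresholding is from Blumensath and Davies (2009), and Liu, Li and Caramanis (2019) use it with robust gradients. Ndaoud (2020) and Li (2020) exploit the fact that strong regression coefficients cause less bias than weak ones. Estimating gradient increments is the variance reduction idea of Johnson and Zhang (2013) and Nguyen et al. (2017). We also use norm truncation [Catoni and Giulini (2018)], a one-step correction [Janková and van de Geer (2015)], independent pilots [Newey and Robins (2018)] and the selection rule of Lepski (1991).

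## 2. Consistency of latent variable model selection

Constants $C,c>0$ depend only on $M$ and $\kappa$ and may change from line to line. The vector $x_T$ is $x$ with its coordinates outside $T$ set to zero. The maps
$$\psi_a(x)=\max\{-a,\min(x,a)\},\qquad H_a(x)=x\mathbf 1\{|x|>a\}$$
act entrywise, and $\Pi_R$ is the projection onto the Euclidean ball of radius $R$.

### 2.1. Entrywise estimation procedure for $\Omega$

The procedure has three stages and uses constants $C_0,C_1,D$ that depend only on $M$ and $\kappa$.

*Matrix–vector products.* Take a batch of $m$ observations, a unit vector $v$, a set $T$ and a number $k\ge1$. Put
$$\mu=\sqrt{K/m},\quad B=(\mu\sqrt k)^{-1/2},\quad R=\sqrt k/\mu,\quad z(x)=\psi_{1/\mu}\big(x\,\psi_B(x^\top v)\big).$$
Let $\bar z$ and $\bar z[T]$ be the batch averages of $z(x)$ and $\Pi_R(z(x)_T)$. We estimate $\Sigma v$ by
$$F(v,T,k)=\bar z+\psi_{C_0\mu}\big(\bar z[T]-\bar z_T\big),$$
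and set $F(av,T,k)=aF(v,T,k)$ for $a\ge0$.

*Pilot columns.* Suppose that $p^{-2}<\lambda\le1/D$. The other values of $\lambda$ are handled at the end of the proof. Put
$$h=D\lambda,\qquad \rho=1-\frac1{2M^2},\qquad \delta_t=M\rho^t,\qquad k_t=(2\delta_t/h)^2 .$$
Let $J\ge1$ be the largest integer with $\delta_J^2\ge h$, and let $t_0\ge0$ be the largest integer with $\rho^{2t_0}\ge1/J$. Since $h>p^{-2}$ and $n\ge D^2/h^2$, for large $D$ we have
$$J\le C\log(M^2/h)\le\min(C\log p,\ n/6). \tag{5}$$
Take disjoint batches of sizes
$$m_u=\big\lceil n(\rho^u+1/J)/(18M^2)\big\rceil,\qquad 1\le u\le J.$$
Together they use at most $n/3$ observations. Write $F_u$ and $\mu_u$ for $F$ and $\mu$ on batch $u$.

Let $\pi(t)=\min(t-1,t_0)$, $\mathcal A(0)=\emptyset$ and $\mathcal A(t)=\mathcal A(\pi(t))\cup\{t\}$. For column $i$, start at $w_0=0$ and, for $0\le t<J$, compute
$$g_t=\sum_{u\in\mathcal A(t)}F_u(v_u,T_t,k_t),\qquad w_{t+1}=H_h\big(w_t+(e_i-g_t)/M\big),$$
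where $v_u=w_u-w_{\pi(u)}$ and $T_t=\operatorname{supp}w_t$. Then $\sum_{u\in\mathcal A(t)}v_u=w_t$, and $v_u$ depends only on the batches before $u$.

*Correction.* Repeat the pilot stage on a second, disjoint family of batches. For $i\le j$, let $w=w_t$ be the pilot for column $i$ from the first family, and let $w'=w'_t$ be the pilot for column $j$ from the second. Using the remaining $m\ge n/3$ observations and $\mu=\sqrt{K/m}$, put
$$\hat\omega_{ij}(t)=e_j^\top w+e_i^\top w'-\frac1m\sum_x\psi_{1/\mu}\big((x^\top w)(x^\top w')\big). \tag{6}$$
Take the largest $\hat t\le J$ for which the intervals $[\hat\omega_{ij}(t)\pm C_1\delta_t^2]$, $0\le t\le\hat t$, have a common point. Let $\hat\omega_{ij}=\hat\omega_{ji}$ be the midpoint of their intersection. Computing $\hat\Omega=(\hat\omega_{ij})$ takes $O(np^2\log p)$ operations.

**Theorem 1.** *Assume (1) and (2), and let*
$$W_i=\sum_j\omega_{ij}^2\,\mathbf 1\{|\omega_{ij}|\le D^2\lambda\}.$$
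*For suitable $C_0,C_1,D$, with probability at least $1-Cp^{-6}$,*
$$|\hat\omega_{ij}-\omega_{ij}|\le C(\lambda+W_i+W_j)\qquad\text{for all }i,j.$$

The proof uses two concentration inequalities. The first is the inequality of Bousquet (2002), applied to linear functionals. If $\bar Z$ averages $m$ independent copies of a vector $Z$ with $\|Z\|\le R$ and covariance $\Gamma$, then with probability at least $1-e^{-K}$,
$$\|\bar Z-\mathbb EZ\|\le C\big(\sqrt{\operatorname{tr}\Gamma/m}+\mu\|\Gamma\|^{1/2}+\mu^2R\big). \tag{7}$$
We always have $\varepsilon\le\mu^2$. So if $\mathbb E_Pf^2\le C$, then under $Q$ the variable $\psi_{1/\mu}(f)$ has mean within $C\mu$ of $\mathbb E_Pf$ and second moment at most $C$. By (7), with probability at least $1-2e^{-K}$ the batch averages satisfy
$$\big|\overline{\psi_{1/\mu}(f)}-\mathbb E_Pf\big|\le C\mu,\qquad \overline{\psi_{1/\mu}(f)^2}\le C. \tag{8}$$

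The second is Theorem 3.3 of Giné, Latała and Zinn (2000), with its operator norm term bounded by the $L_2$ norm. Let $(Z_a)_{a\le m}$ and $(Z'_b)_{b\le m'}$ be two independent i.i.d. samples, and let $\phi$ be bounded and centered in each argument. With probability at least $1-Ce^{-K}$,
$$\Big|\sum_{a,b}\phi(Z_a,Z'_b)\Big|\le C\big(K\sqrt{mm'\,\mathbb E\phi^2}+K^{3/2}V+K^2\sup|\phi|\big), \tag{9}$$
where $V^2=\max\{m\sup_{z'}\mathbb E\phi(Z,z')^2,\ m'\sup_z\mathbb E\phi(z,Z')^2\}$.

We measure errors in the norm
$$|x|_k=\min\big\{\max(\|f\|_\infty,\ \|b\|/\sqrt k):\ x=f+b\big\}.$$
It does not increase when coordinates are set to zero, and $|x|_k\le\sqrt{k'/k}\,|x|_{k'}$ for $k'\ge k$.

**Lemma 1.** *Fix a unit vector $v$, a number $k\ge1$, a set $U$ with $|U|\le k^2$, and a $p\times p$ matrix $A$ with $\|A\|\le1$. Let $\xi=\bar z[U]-(\Sigma v)_U$. For a suitable $C_0$, the following hold with probability at least $1-Cpe^{-K}$.*

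*(a) $\|\xi\|\le C\mu(\sqrt{|U|/K}+\sqrt k)$ and $|A\xi|_k\le C\mu$. In particular, $|a^\top\xi|\le C\mu\sqrt k\,\|a\|$ for a fixed vector $a$.*

*(b) Simultaneously for all $T$ with $|T\triangle U|\le k$, the error $\Delta=F(v,T,k)-\Sigma v$ satisfies $|\Delta|_k\le C\mu$ and $\|\Delta_U-\xi\|\le C\mu\sqrt k$.*

*(c) If $\xi'$ is formed from an independent batch with its own admissible $v',k',U'$, then $|\xi^\top A\xi'|\le C\mu\mu'\sqrt{kk'}$.*

**Proof.** Couple $X\sim P$ and $X'\sim Q$ so that $\mathbb P(X\ne X')\le\mu^2$. Let $y=X\psi_B(X^\top v)$ and $z=z(X)$. For every vector $a$,
$$\mathbb E(a^\top y)^2\le\kappa\|a\|^2,\qquad \mathbb E(a^\top y)^4\le\kappa B^4\|a\|^4=\frac{\kappa\|a\|^4}{k\mu^2}.$$
The rows of $A$, restricted to $U$, have norms at most one, and their squared norms sum to at most $|U|$. Hence
$$\mathbb E\sum_j\big(|(Ay_U)_j|-1/\mu\big)_+^2\le\mu^2\sum_j\mathbb E(Ay_U)_j^4\le\kappa|U|/k\le\kappa k. \tag{10}$$
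The summands of $\bar z[U]$ are copies of $Y=\Pi_R(z(X')_U)$. Write $\Pi_R(z_U)=\chi z_U$ with $\chi=\min(1,R/\|z_U\|)$. Then
$$Y=\chi y_U+N,\qquad N=(Y-\chi z_U)+\chi(z-y)_U.$$
The first term of $N$ vanishes when $X=X'$ and has norm at most $2R$. Together with (10) for $A=I$, this gives $\mathbb E\|N\|^2\le Ck$. The covariance $\Gamma$ of $Y$ satisfies $\Gamma\preceq2\kappa I_U+2\mathbb ENN^\top$, where $I_U$ is the coordinate projector. Therefore
$$\operatorname{tr}\Gamma\le C(|U|+k),\qquad \|\Gamma\|\le\|\Gamma\|_F\le Ck. \tag{11}$$

The bias $\mathbb E\xi$ has four parts.

- Contamination contributes $\|\mathbb E(Y-\chi z_U)\|\le2R\mu^2=2\mu\sqrt k$.
- Since $\mathbb E|z_j-y_j|\le\mu^3\mathbb Ey_j^4\le\kappa\mu/k$, we have $\|\mathbb E\chi(z-y)_U\|\le\kappa\mu$.
- Since $\mathbb P(\chi<1)\le\kappa|U|/R^2\le\kappa k\mu^2$, Cauchy–Schwarz in each direction gives $\|\mathbb E(1-\chi)y_U\|\le\kappa\mu\sqrt k$.
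- By Hölder's inequality, $\|\mathbb Ey-\Sigma v\|\le B^{-2}\sup_{\|a\|=1}\mathbb E|a^\top X||v^\top X|^3\le\kappa\mu\sqrt k$.

Thus $\|\mathbb E\xi\|\le C\mu\sqrt k$.

(a) The bound on $\|\xi\|$ follows from (7) and (11). Next split $AY=f+b$ with $f=\psi_{1/\mu}(AY)$. We have $\|b\|\le R$ and
$$|b_j|\le(|(Ay_U)_j|-1/\mu)_++|(AN)_j|,$$
so $\mathbb E\|b\|^2\le Ck$ by (10). Then (7) gives $\|\bar b-\mathbb Eb\|\le C\mu\sqrt k$.

Put $\nu_j^2=\mathbb E(AN)_j^2$, so that $\sum_j\nu_j^2\le Ck$ and $\mathbb Ef_j^2\le2\kappa+2\nu_j^2$. By (7) and a union bound, $|\bar f_j-\mathbb Ef_j|\le C\mu(1+\nu_j)$ for all $j$. Hence $|\bar f-\mathbb Ef|_k\le C\mu$. Adding the bias gives $|A\xi|_k\le C\mu$. The last assertion is the case $A=e_1a^\top/\|a\|$.

(b) By (8) and the fourth bias bound, $|\bar z-\Sigma v|_k\le C\mu$ and $\max_j\overline{z_j^2}\le C$. With (a) for $A=I$ we get $|\bar z[U]-\bar z_U|_k\le C_0\mu$, and this defines $C_0$. The bound $|\Delta|_k\le C\mu$ is now immediate.

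The map $\psi_{C_0\mu}$ is the projection onto a cube, so it moves $\bar z[U]-\bar z_U$ by at most $C_0\mu\sqrt k$. Treating $U\setminus T$ and $O=U\cap T$ separately,
$$\|\Delta_U-\xi\|\le2C_0\mu\sqrt k+\|(\bar z[T]-\bar z[U])_O\|.$$
For any vector $x$, let $\alpha=\max(R,\|x_O\|)$ and $\alpha'=\max(R,\|x_T\|)$. Then
$$\|(\Pi_Rx_T)_O-\Pi_Rx_O\|=R\|x_O\|\frac{\alpha'-\alpha}{\alpha\alpha'}\le\alpha'-\alpha\le\frac{\|x_{T\setminus U}\|^2}{2R}.$$
The same holds with $T$ and $U$ exchanged. Averaging over the batch,
$$\|(\bar z[T]-\bar z[U])_O\|\le\frac1{2R}\sum_{j\in T\triangle U}\overline{z_j^2}\le Ck/R=C\mu\sqrt k .$$

(c) By (a) and the bias bound, centering $\xi$ and $\xi'$ changes $\xi^\top A\xi'$ by at most $C\mu\mu'\sqrt{kk'}$. Apply (9) to $\phi=(Y-\mathbb EY)^\top A(Y'-\mathbb EY')$. By (11),
$$\mathbb E\phi^2\le\|\Gamma\|_F\|\Gamma'\|_F\le Ckk',\qquad V^2\le C\max(mkR'^2,\ m'k'R^2),\qquad|\phi|\le4RR'.$$
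After division by $mm'$, each of the three terms in (9) is at most $C\mu\mu'\sqrt{kk'}$. ∎

**Proof of Theorem 1.** Until the last display of Step 3, the constants $C$ do not depend on $D$.

*Step 1: a linear comparison sequence.* Fix $i$, and let $\omega=\Omega e_i$ and $U=\{j:|\omega_j|>Dh\}$. Then $\|\omega_{U^c}\|^2=W_i$. For $D\ge M$ and $t\le J$,
$$|U|\le h^{-2}\le k_t^2,\qquad k_t\ge1,\qquad \lambda\sqrt{k_t}=2\delta_t/D .$$
Let $q=1-M^{-2}$, so that $\|I-\Sigma/M\|\le q<\rho$. Let $G$ be $I-\Sigma/M$ with its rows and columns outside $U$ set to zero.

Let $\xi_{u,s}$ be the vector $\xi$ of Lemma 1 for batch $u$, direction $v_u/\|v_u\|$, set $U$ and level $k_s$. If $v_u=0$, use the direction $e_1$. Define
$$\zeta_s=\sum_{u\in\mathcal A(s)}\|v_u\|\,\xi_{u,s},\qquad \eta_t=-\frac1M\sum_{s<t}G^{t-1-s}\zeta_s,\qquad d_t=w_t-\omega_U-\eta_t. \tag{12}$$
Then $\eta_t$ is supported on $U$ and $\eta_{t+1}=G\eta_t-\zeta_t/M$.

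Given the earlier batches, $v_u$ is fixed, so Lemma 1 applies to each $\xi_{u,s}$. We work on the event that parts (a) and (b) hold for all of them, with the deterministic matrices $(G/q)^a$ and $\Sigma(G/q)^a/M$, $0\le a\le J$.

*Step 2: the iteration follows this sequence.* Let $W\ge W_i$. Let $t^*$ be the largest $t\in\{0,\dots,J\}$ with $\delta_t\ge D\sqrt W$, or $0$ if there is none. We claim that for $t\le t^*$,
$$\|d_t\|\le\delta_t,\qquad|T_t\triangle U|\le k_t,\qquad\|\eta_t\|\le\delta_t+J^{-1/2}. \tag{13}$$
This holds at $t=0$. Assume it holds up to some $t<t^*$.

For $u\le t$ we have $\|v_u\|\le4\delta_{\pi(u)}+2J^{-1/2}$. This is at most $C\rho^u$ if $u\le t_0$, and at most $CJ^{-1/2}$ otherwise. Also $\mu_u\le C\lambda\min(\rho^{-u/2},J^{1/2})$, and $\mathcal A(s)$ has at most one element above $t_0$. Hence
$$\sum_{u\in\mathcal A(s)}\mu_u\|v_u\|\le C\lambda\qquad(s\le t). \tag{14}$$
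Since $\sqrt{k_s/k_t}=\rho^{s-t}$, Lemma 1(a), (12) and (14) give
$$|\eta_{t+1}|_{k_t}+|\Sigma\eta_t|_{k_t}\le C\lambda\sum_{a\ge0}(q/\rho)^a\le C\lambda$$
and
$$\|\eta_{t+1}\|\le C\lambda\sum_{s\le t}q^{t-s}\big(h^{-1}K^{-1/2}+\sqrt{k_s}\big)\le\frac CD\big(K^{-1/2}+\delta_t\big).$$
By (5), $J\le CK$. So the third part of (13) holds at $t+1$ for large $D$.

Let $\Delta_t=g_t-\Sigma w_t$. Lemma 1(b) and (14) give $|\Delta_t|_{k_t}\le C\lambda$ and $\|(\Delta_t)_U-\zeta_t\|\le C\delta_t/D$. Using $e_i=\Sigma\omega$, the vector $x=w_t+(e_i-g_t)/M$ equals
$$\omega_U+\eta_{t+1}-\frac{(\Sigma\eta_t+\Delta_t)_{U^c}}M+\Big[\Big(I-\frac\Sigma M\Big)d_t+\frac{\Sigma\omega_{U^c}-(\Delta_t)_U+\zeta_t}M\Big].$$
The bracket has norm at most $(q+C/D)\delta_t$. Split the second and third terms according to their $|\cdot|_{k_t}$ bounds. This gives $x=\omega_U+f+b$ with
$$\|f\|_\infty\le Ch/D,\qquad\|b\|\le(q+C/D)\delta_t,\qquad\|f_U-\eta_{t+1}\|\le C\delta_t/D .$$

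Compare $w_{t+1}=H_h(x)$ with $\omega_U+f_U$ in each coordinate $j$.

- If $j\notin T_{t+1}\triangle U$, the difference is $0$ or $b_j$.
- If $j\in T_{t+1}\setminus U$, the difference is $x_j$. Since $|x_j|>h$, we have $|b_j|\ge(1-C/D)|x_j|$.
- If $j\in U\setminus T_{t+1}$, the difference has size $|\omega_j+f_j|\ge(D-1)h$. Since $|x_j|\le h$, we have $|b_j|\ge(1-\frac1{D-1})|\omega_j+f_j|$.

So each difference is at most $(1+C/D)|b_j|$ in size, and $|b_j|\ge h/2$ on $T_{t+1}\triangle U$. For large $D$ it follows that
$$\|d_{t+1}\|\le(q+C/D)\delta_t\le\delta_{t+1},\qquad|T_{t+1}\triangle U|\le4\|b\|^2/h^2\le k_{t+1}.$$
This proves (13).

*Step 3: the correction.* Fix $i\le j$, take $W=\max(W_i,W_j)$, and let $t\le t^*$. Primes refer to column $j$ and the second family of batches. By (13),
$$w-\Omega e_i=\eta_t+\tilde d,\qquad w'-\Omega e_j=\eta'_t+\tilde d',\qquad\|\tilde d\|,\|\tilde d'\|\le2\delta_t,$$
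and $\|w\|,\|w'\|\le C$. By (8), $\hat\omega_{ij}(t)$ is within $C\lambda$ of
$$e_j^\top w+e_i^\top w'-w^\top\Sigma w'=\omega_{ij}-(w-\Omega e_i)^\top\Sigma(w'-\Omega e_j). \tag{15}$$

Expand $\eta_t$ and $\eta_t'$ by (12). By (14),
$$\sum_{s<t}q^{t-1-s}\sum_{u\in\mathcal A(s)}\|v_u\|\mu_u\sqrt{k_s}\le C\delta_t, \tag{16}$$
and likewise with primes. The vector $\tilde d'$ is independent of the first family. Conditioning on the second family, Lemma 1(a) and (16) give $|\eta_t^\top\Sigma\tilde d'|\le C\delta_t^2$. By symmetry the same bound holds for $\tilde d^\top\Sigma\eta'_t$.

For $\eta_t^\top\Sigma\eta'_t$, apply Lemma 1(c) to each pair $\xi_{u,s},\xi'_{u',s'}$, conditionally on the batches that precede $u$ and $u'$ in their own families. By (16), the sum is at most $C\delta_t^2$ in size. Finally, $|\tilde d^\top\Sigma\tilde d'|\le4M\delta_t^2$ and $\lambda\le\delta_t^2$. Therefore
$$|\hat\omega_{ij}(t)-\omega_{ij}|\le C_1\delta_t^2\qquad(t\le t^*),$$
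which defines $C_1$. It follows that $\hat t\ge t^*$, and
$$|\hat\omega_{ij}-\omega_{ij}|\le2C_1\delta_{t^*}^2\le2C_1\rho^{-2}\max(D\lambda,\ D^2W).$$
Lemma 1 and (8) were used at most $Cp^2J^5$ times. By (5), the total failure probability is at most $Cp^3J^5e^{-K}\le Cp^{-6}$.

*Step 4: the remaining values of $\lambda$.* If $\lambda>1/D$, take $\hat\Omega=0$, whose error is at most $MD\lambda$.

If $\lambda\le p^{-2}$, estimate each entry of $\Sigma$ by (8) on half of the data. Move the eigenvalues of the result to the nearest points of $[1/M,M]$ and invert. This estimates $\Omega$ within $Cp\lambda$ in spectral norm. Use columns $i$ and $j$ of this estimate as $w$ and $w'$ in (6), with the other half of the data. By (15), the error is at most $C(\lambda+p^2\lambda^2)\le C\lambda$. ∎

**Remark 1.** We have $W_i\le2D^2M_p\lambda$ and $M_p\ge1/M$. So even without (3) or (4),
$$\|\hat\Omega-S^*\|_\infty\le\ell+CM_p\lambda .$$
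This implies the guarantee of Theorem 1 of Ren and Zhou (2012).

We also have $W_i\le D^4\lambda^2\sum_j\min(1,|\omega_{ij}|/\lambda)$. This gives the sup-norm rate of Ren, Sun, Zhang and Zhou (2015) under (1) and (2) alone. Their lower bound shows that the terms $W_i$ cannot be deleted. In Theorem 1, however, entries above $D^2\lambda$ cost nothing, however many there are.

### 2.2. Sign consistency procedure for $S^*$

Let $C_2\ge D^2$ be a large constant. Our first estimator is
$$\tilde S=H_\tau(\hat\Omega),\qquad\tau=C_2(\lambda+\ell).$$

The second estimator subtracts an estimate of $L^*$ before thresholding. It follows the alternating scheme of Netrapalli et al. (2014), with rank truncation replaced by the function $f_a(y)=y^3/(y^2+a^2)$ applied to eigenvalues. Put $\nu=C_2\sqrt{c_0r_0}\,\lambda$, $L_0=0$ and $\tau_0=M+\nu$, and iterate
$$S_t=H_{\tau_t}(\hat\Omega+L_t),\qquad L_{t+1}=f_{a_t}(S_t-\hat\Omega),$$
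$$a_t=5(2s_0\tau_t+p\nu),\qquad\tau_{t+1}=\tau_t/2+27c_0r_0\nu .$$
Let $\check S=S_t$ at $t=\lceil\log_2(\tau_0/\nu)\rceil$.

**Theorem 2.** *Assume (1)–(3). Each of the following holds with probability at least $1-Cp^{-6}$.*

*(i) If $\theta>2C_2(\lambda+\ell)$, then $\|\hat\Omega-S^*\|_\infty\le\tau$ and $\operatorname{sign}(\tilde S)=\operatorname{sign}(S^*)$.*

*(ii) If (4) holds, $c_0r_0s_0\le p/120$ and $\theta>110\,C_2(c_0r_0)^{3/2}\lambda$, then $\operatorname{sign}(\check S)=\operatorname{sign}(S^*)$. No condition on $\ell$ or $\sigma$ is needed.*

**Proof.** In both parts $\theta\ge2D^2\lambda$. Suppose that $|\omega_{ij}|\le D^2\lambda$. If $S^*_{ij}=0$, then $|\omega_{ij}|=|L^*_{ij}|$. Otherwise $|L^*_{ij}|\ge\theta-D^2\lambda\ge|\omega_{ij}|$. Hence
$$W_i\le\min\big\{\|L^*e_i\|^2,\ D^2\lambda\sqrt p\,\|L^*e_i\|\big\}. \tag{17}$$

(i) Since $0\preceq L^*\preceq MI$, we have $\|L^*e_i\|^2\le ML^*_{ii}\le M\ell$. Theorem 1 gives $\|\hat\Omega-S^*\|_\infty\le\tau$ for large $C_2$. Thresholding at $\tau<\theta/2$ then recovers every sign.

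(ii) Now $\|L^*e_i\|\le M\sqrt\beta$. So (17) and Theorem 1 give $\|\hat\Omega-\Omega\|_\infty\le\nu$. We first show that every symmetric $E$ with $\|E\|_{1\to1}\le a/5$ satisfies
$$\|f_a(L^*+E)-L^*\|_\infty\le\|E\|_\infty/24+5\beta a. \tag{18}$$
With $\mathrm i=\sqrt{-1}$, let $A=E-\mathrm iaI$, $Z=A+L^*$ and
$$V=A-AZ^{-1}A=L^*-L^*Z^{-1}L^*.$$
We have $\|A\|\le6a/5$ and $\|Z^{-1}\|\le1/a$, so the first expression gives $\|V\|\le3a$. The second gives $V=\Phi V\Phi$, and so $\|V\|_\infty\le3\beta a$. Since $f_a(y)=y-a^2\operatorname{Re}(y-\mathrm ia)^{-1}$,
$$f_a(L^*+E)-L^*=f_a(E)+a^2\operatorname{Re}(A^{-1}VA^{-1}).$$
By the Neumann series, the absolute row and column sums of $A^{-1}$ are at most $5/(4a)$. So the entries of the last term are at most $5\beta a$ in size. The entries of $f_a(E)=E\sum_{k\ge1}(-1)^{k-1}(E/a)^{2k}$ are at most $\|E\|_\infty/24$ in size. This proves (18).

We now show by induction that $\|\hat\Omega+L_t-S^*\|_\infty\le\tau_t$. This holds at $t=0$. If it holds at $t$, then $S_t$ vanishes off the support of $S^*$ and $\|S_t-S^*\|_\infty\le2\tau_t$. Thus $S_t-\hat\Omega=L^*+E$ with
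$$\|E\|_\infty\le2\tau_t+\nu,\qquad\|E\|_{1\to1}\le a_t/5.$$
By (18) and $\beta s_0\le1/120$,
$$\|\hat\Omega+L_{t+1}-S^*\|_\infty\le\nu+\frac{2\tau_t+\nu}{24}+50\beta s_0\tau_t+25c_0r_0\nu\le\tau_{t+1}.$$
At the last step $\tau_t\le55c_0r_0\nu<\theta/2$, so the signs are correct. ∎

**Remark 2.** Theorem 2(i) allows degrees of order $\lambda^{-2}$ and $M_p$ of order $\lambda^{-1}$. For clean data in this range, the entrywise bounds in items 1–3 of the Introduction do not tend to zero.

Ren and Zhou announce, without proof, that $\theta\gtrsim M_p\sqrt{(\log p)/n}$ is necessary. The class in their Remark 2 carries no eigenvalue bounds. Under (1) and (3), Theorem 2 shows that no factor $M_p$ is needed.

**Remark 3 (lower bound for $\theta$).** Let $p\ge4$ and $\kappa\ge24$. *There is an absolute constant $c>0$ with the following property. If $0<\vartheta\le c\min(1,\lambda+\ell)$, then every estimator of $\operatorname{sign}(S^*)$ errs with probability at least $1/4$ on some model satisfying (1)–(3), $\|L^*\|_\infty\le\ell$, $s_0=2$ and $\theta\ge\vartheta$.*

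We use a mixture construction. Let $\Sigma_0,\Sigma_1$ have spectra in $[1/2,2]$, with
$$0<\delta:=\|\Sigma_1-\Sigma_0\|\le\min(\sqrt\varepsilon,1/2).$$
Put $\Gamma=\Sigma_0-\delta I$ and
$$P_a=(1-\delta^2)N(0,\Gamma)+\delta^2N\big(0,\ \Gamma+(\Sigma_a-\Gamma)/\delta^2\big),\qquad a=0,1. \tag{19}$$
Since $0\preceq\Sigma_a-\Gamma\preceq2\delta I$, the law $P_a$ has covariance $\Sigma_a$ and directional fourth moments at most $3(4+4)=24$. Also $\mathrm{TV}(P_0,P_1)\le\varepsilon$. So $Q=P_0$ is a possible data law under both models, and any test between them errs with probability at least $1/2$ under one of them.

For small $c$ we have $\vartheta\le1/4$, and one of three cases holds.

- *Case $n\vartheta^2\le(\log p)/4$.* Take Gaussian laws with $L^*=0$ and $S^*=I+\vartheta(e_ie_j^\top+e_je_i^\top)$, $i<j$. There are at least $p$ of them. Each has Kullback–Leibler divergence at most $\vartheta^2$ from $N(0,I)$. Fano's inequality gives error probability at least $1-(n\vartheta^2+\log2)/\log p\ge1/4$.
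- *Case $\vartheta\le\sqrt\varepsilon/2$.* Apply (19) to $I$ and the inverse of one of these matrices. They differ by at most $2\vartheta$.
- *Case $\vartheta\le\ell$.* Let $L$ be block diagonal, with $\lfloor p/2\rfloor$ blocks of size two whose entries all equal $\vartheta$. The pairs $(I,0)$ and $(I+L,L)$ give the same Gaussian law.

The first two cases have $L^*=0$. They therefore also show that Theorem 2(ii) is optimal when $c_0r_0$ is bounded and $s_0\ge2$.

### 2.3. Rank consistency procedure for $L^*$

We use the covariance estimator of Oliveira and Rico (2024, Theorem 1.3). Suppose that a $d$-dimensional law satisfies (1), that at most $\eta n$ observations are replaced arbitrarily, and that $\eta+(d+K)/n\le c$. With probability at least $1-e^{-K}$, their estimator has spectral error at most $C\sqrt{(d+K)/n+\eta}$.

By coupling and Bernstein's inequality, our sample differs from a sample from $P$ in at most $4K$ places, with probability at least $1-e^{-K}$. We therefore take $\eta=4\lambda^2$, and write the error bound as
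$$\gamma_d=C(\sqrt{d/n}+\lambda).$$

Let $\mathcal N_j$ be the support of column $j$ of the estimator in Section 2.2. Let $\tilde\Sigma$ and $\tilde\Sigma^{(j)}$ be the Oliveira–Rico estimates on all coordinates and on $\mathcal N_j$, respectively. Choose any pair of symmetric matrices $(\hat S,\hat L)$ such that:

- column $j$ of $\hat S$ is supported on $\mathcal N_j$ for every $j$;
- $\hat L\succeq0$ has rank at most $r_0$ and satisfies (3) and (4);
- $\hat\Sigma=(\hat S-\hat L)^{-1}$ has spectrum in $[1/M,M]$;
- $\|\hat\Sigma-\tilde\Sigma\|\le\gamma_p$, and $\|\hat\Sigma_{\mathcal N_j\mathcal N_j}-\tilde\Sigma^{(j)}\|\le\gamma_{s_0}$ for every $j$.

If there is no such pair, put $\hat L=0$. Let $\hat r$ be the number of eigenvalues of $\hat L$ above $C_3\chi_n$, where
$$\chi_n=\sqrt{(p+s_0^2)/n+s_0\varepsilon}.$$

**Theorem 3.** *Assume (1)–(4) and the conditions of either part of Theorem 2. There are constants $c,C_3$ such that, if $c_0r_0^2s_0\le cp$ and $\chi_n\le c$, then with probability at least $1-Cp^{-6}$,*
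$$\|\hat L-L^*\|\le C_3\chi_n .$$
*On this event $\hat r=\operatorname{rank}(L^*)$ whenever $\sigma>2C_3\chi_n$.*

**Proof.** With the stated probability, the sets $\mathcal N_j$ are the true supports, and the covariance bounds hold for the full index set and for each true support. Then $(S^*,L^*)$ is feasible.

Put $Z=\hat S-S^*$ and $\Lambda=\hat L-L^*$, and let $\hat\Phi$ project onto the range of $\hat L$. We have $\|Z-\Lambda\|=\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le C\gamma_p$. Also $(I-\Phi)\Lambda(I-\hat\Phi)=0$. Hence
$$\|\Lambda\|\le\|\Phi\Lambda\|+\|\hat\Phi\Lambda\|\le\|\Phi Z\|+\|\hat\Phi Z\|+C\gamma_p. \tag{20}$$
Subtracting $\Sigma(S^*-L^*)=I$ from $\hat\Sigma(\hat S-\hat L)=I$ gives
$$\Sigma Ze_j=(\Sigma-\hat\Sigma)\hat Se_j+(\hat\Sigma-\Sigma)\hat Le_j+\Sigma\Lambda e_j .$$
Take the inner product with $Ze_j$. Both $Ze_j$ and $\hat Se_j$ are supported on $\mathcal N_j$. Moreover $\|\hat S\|\le2M$ and $\|\hat Le_j\|\le M\sqrt\beta$. Therefore
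$$\|Ze_j\|\le C\big(\gamma_{s_0}+\sqrt\beta\,\gamma_p+\|\Lambda e_j\|\big).$$
Splitting each column proportionally, write $Z=Z_1+Z_2$ without enlarging the support, where
$$\|Z_1e_j\|\le C(\gamma_{s_0}+\sqrt\beta\gamma_p),\qquad\|Z_2e_j\|\le C\|\Lambda e_j\|.$$
Each index lies in at most $s_0$ of the sets $\mathcal N_j$. So for every $x$,
$$\|Z_1^\top x\|^2\le\sum_j\|Z_1e_j\|^2\|x_{\mathcal N_j}\|^2\le s_0\|x\|^2\max_j\|Z_1e_j\|^2 .$$
Since $s_0\beta\le1$, this gives $\|Z_1\|\le C(\sqrt{s_0}\gamma_{s_0}+\gamma_p)$.

By (4), $\|\Phi x\|\le\sqrt{s_0\beta}\|x\|$ for every $s_0$-sparse $x$. As $\Lambda$ has rank at most $2r_0$, for small $c$ we get
$$\|\Phi Z_2\|\le C\sqrt{s_0\beta}\,\|\Lambda\|_F\le C\sqrt{s_0\beta r_0}\,\|\Lambda\|\le\|\Lambda\|/4 .$$
The same holds for $\hat\Phi$. Now (20) yields $\|\Lambda\|\le C(\gamma_p+\sqrt{s_0}\gamma_{s_0})$. This is at most $C_3\chi_n$ because $s_0\log p\le s_0^2+p$. The statement about $\hat r$ follows from Weyl's inequality. ∎

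**Remark 4.** For $\varepsilon=0$ and $s_0\le\sqrt p$, the threshold is $\sqrt{p/n}$. Ren and Zhou reach it for Gaussian data under $M_p^2s_0\le\sqrt{p/\log p}$. Their Theorem 2 has no explicit rank restriction, so Theorem 3 improves on it only in the range $c_0r_0^2s_0\le cp$.

**Remark 5 (lower bound for $\sigma$).** Let $\kappa\ge24$, $c_0,r_0\ge2$ and $s_0\le p/2$. *There is an absolute constant $c>0$ with the following property. If $0<\varsigma\le c\min\{1,\sqrt{p/n+s_0\varepsilon}\}$, then every estimator of the rank errs with probability at least $1/4$ on some model satisfying (1)–(4), $\sigma\ge\varsigma$ and $\theta\ge1/(32\sqrt{s_0})$.*

When $c_0r_0$ is bounded and $\chi_n$ is small, this value of $\theta$ meets the requirement of Theorem 2(ii). Thus Theorem 3 is sharp for bounded $c_0r_0$ and $s_0\le\sqrt p$.

For small $c$ we have $\varsigma\le1/32$, and either $\varsigma\le\frac14\sqrt{p/n}$ or $\varsigma\le\frac1{16}\sqrt{s_0\varepsilon}$.

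In the first case we use the standard argument for spiked covariances; compare Cai, Ma and Wu (2015). Test $(I,0)$ against the Gaussian model $(I,\varsigma uu^\top)$, with $u$ uniform on $\{\pm p^{-1/2}\}^p$. Put $t=\varsigma/(1-\varsigma)$, so that $nt^2\le p/4$. With $u'$ an independent copy of $u$, the chi-squared divergence of the mixture satisfies
$$1+\chi^2=\mathbb E\big(1-t^2(u^\top u')^2\big)^{-n/2}\le\mathbb Ee^{nt^2(u^\top u')^2}\le(1-2nt^2/p)^{-1/2}\le\sqrt2 .$$
The total variation distance is below $1/2$, which proves the claim.

In the second case, if $s_0\le3$, apply (19) to the same two models with $u$ fixed. Otherwise let $d=s_0-1\ge3$. Marcus, Spielman and Srivastava (2015) prove that every $d$-regular bipartite graph has a signed adjacency matrix $A_\pm$ with $\|A_\pm\|\le2\sqrt{d-1}$. By repeated 2-lifts of $K_{d,d}$, they obtain $d$-regular bipartite graphs on $2^kd$ vertices, for every $k\ge1$, whose nontrivial eigenvalues are at most $2\sqrt{d-1}$ in size.

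Place such a graph on $p'\in(p/2,p]$ of the coordinates, and let $A$ be its adjacency matrix. Let $u,v$ be unit eigenvectors for the eigenvalues $d$ and $-d$. Their nonzero entries are $\pm1/\sqrt{p'}$, and $\|A-d(uu^\top-vv^\top)\|\le2\sqrt d$. Define
$$S^{(0)}=I+\frac{A_\pm}{16\sqrt d},\qquad L^{(0)}=\varsigma(uu^\top+vv^\top),$$
$$S^{(1)}=S^{(0)}+\frac\varsigma dA,\qquad L^{(1)}=2\varsigma uu^\top .$$
The ranks are two and one. Both models satisfy (3), (4), $\sigma\ge\varsigma$ and $\theta\ge1/(32\sqrt d)$. Their concentration matrices lie within $1/2$ of $I$ and within $2\varsigma/\sqrt d$ of each other. So their covariance matrices differ by at most $8\varsigma/\sqrt d\le\min(\sqrt\varepsilon,1/2)$. If the covariance matrices coincide, use the same Gaussian law for both. Otherwise use (19). Either way the two models can produce the same data law.

## 3. Concluding remarks and open questions

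For incoherent latent effects of bounded rank and degree at most $\sqrt p$, the thresholds for recovering the signed graph and the rank are
$$\theta\asymp\sqrt{(\log p)/n+\varepsilon},\qquad\sigma\asymp\sqrt{p/n+s_0\varepsilon}.$$
Neither involves $M_p$, and on clean data four moments give the same orders as normality. The degree enters the second threshold because a small change in the weights of an expander graph can imitate a latent variable.

Several questions are left open. The sign procedures run in polynomial time, but we do not have an efficient version of the rank procedure. We do not know the optimal dependence on $r_0$ in Theorem 2(ii), nor whether the term $s_0/\sqrt n$ in Theorem 3 can be removed when $s_0>\sqrt p$. The term $\sqrt\varepsilon$ is optimal over the class (1), and we make no such claim when $P$ is known to be Gaussian. Finally, the proof of Theorem 1 uses independence between batches, so it does not cover an adversary who alters the sample after seeing all of it.
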